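# A short proof of the doubly robust likelihood ratio limit for a monotonic continuous treatment effect curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the null limit distribution of Doss's doubly robust likelihood ratio statistic for a monotone dose-response curve, at every flatness level. The statistic is exactly an integral of one monotone function, the difference between two one-sided minima of the cumulative sum process. Its limit therefore follows from a single functional central limit theorem. No asymptotic theory is needed for either isotonic estimator, for their knots, or for a Lagrange multiplier, and no U-process inequality is used. Under its assumptions exactly as printed, the theorem is false. We add three local regularity conditions and show by counterexample that none of them can be dropped.

## 1 Introduction

Consider inference from observational data on the value $\theta_0(a_0)$ of a dose-response curve at a fixed level $a_0$ of a continuous treatment. Confounding can be removed by forming doubly robust pseudo-outcomes, whose bias is a product of the errors in two estimated nuisance functions. If $\theta_0$ is monotone, the pseudo-outcomes can be regressed on the treatment isotonically, with no bandwidth.

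Doss [Dos25] tests $H_0:\theta_0(a_0)=t_0$ using the increase $S_n$ in the residual sum of squares when the isotonic fit is forced to obey $H_0$. The main result of that paper, Theorem 3.5, is that under $H_0$
$$S_n\to_d \kappa_0(a_0)\,\mathbb D_{\beta_0}.$$
Here $\kappa_0(a_0)$ is a variance, and the law of $\mathbb D_{\beta_0}$ depends only on the flatness $\beta_0$ of the curve at $a_0$.

The proof in [Dos25] studies the two least squares fits. It characterizes the null fit through a Lagrange multiplier, finds rates for the multiplier and the knots, and proves consistency. It then derives the joint process limit of the fits from [WC20, WGC20], identifies the limit of the multiplier, and localizes the set on which the fits differ.

We study only the two minimum values, and all of those steps disappear. Lemma 3.1 writes $S_n$ as an explicit functional of the cumulative sum (cusum) process. Lemma 3.2 shows that $\mathbb D_{\beta_0}$ is the same functional of Brownian motion with drift. Proposition 3.1 gives convergence of the centered cusum process in a norm strong enough to pass to the limit. Its proof treats the estimated nuisances directly, using only the textbook results in Appendix C.

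The statement itself needs a correction. Its printed assumptions leave the nuisance bias uncontrolled at intermediate distances from $a_0$, do not make the nuisance estimators converge near $a_0$, and do not imply a Lindeberg condition. Each omission admits a counterexample, and in one of them $S_n\to_p\infty$. We prove the theorem with these three conditions added (Assumption R). The statistic and the conclusion are unchanged. We cover every $\beta_0>0$, allow a misspecified nuisance, and do not split the sample.

Section 2 fixes notation, Section 3 gives the assumptions and results, and Section 4 gives the counterexamples. Apart from one short proof, the proofs of the results in Section 3 are in the Appendices.

### 1.1 Literature on monotone likelihood ratio statistics

The pseudo-outcomes are due to Kennedy et al. [KMMS17]. Their isotonic regression was studied by Westling and Carone [WC20] and by Westling, Gilbert and Carone [WGC20]. The limit $\mathbb D_1$ was found by Banerjee and Wellner [BW01] for current status data and extended to monotone response models in [Ban07]. Groeneboom and Jongbloed [GJ15] gave a second proof using Lagrange-modified cusum diagrams, which [Dos25] follows. All of these likelihood ratio proofs pass through the local behavior of both fits.

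Several ideas used below are known. Squared error is a mixture of threshold losses [EGJK16], and isotonic regression can be solved one threshold at a time. Jordan, Mühlemann and Ziegel [JMZ19, Section 3.1] develop this method, and Lemma 3.1 applies it to the constrained and unconstrained problems together. Lemma 3.2 uses the switch relation [Gro85]. Weighted norms for invariance principles on unbounded intervals are classical [Mül68], and treating an estimated function as an index of an empirical process is standard [vdVW07]. We have not seen the resulting integral formulas used to derive the likelihood ratio limit.

## 2 Causal notation and problem setup

### 2.1 Notation

The data are i.i.d. copies $O_1,\dots,O_n$ of $O=(L,A,Y)\sim P_0$, consisting of covariates, a real treatment and a real outcome. The treatment has support $\mathcal A$, distribution function $F_0$ and density $f_0$. The law of $L$ is $Q_0$, with empirical version $\mathbb Q_n$. We write $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$ for the empirical process.

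Let $\mu_0(a,l)=\mathbb E(Y\mid A=a,L=l)$. Let $g_0(a,l)$ be the conditional density of $A$ given $L=l$, divided by $f_0(a)$. The target
$$\theta_0(a)=\int\mu_0(a,l)\,dQ_0(l)$$
is assumed throughout to be a nondecreasing real function on $\mathcal A$.

Put $\|q\|_a^2=\int q(a,l)^2\,dQ_0(l)$ and $x^\pm=\max(\pm x,0)$. The symbol $\lesssim$ denotes inequality up to a constant not depending on $n$. As usual, function classes are taken to be suitably measurable.

#### 2.1.1 Limit distribution notation

Write $\beta=\beta_0$ for the exponent in Assumption M1 below, and set
$$f=f_0(a_0),\qquad t_n=n^{-1/(2\beta+1)},\qquad U=(A-a_0)/t_n .$$
Thus $(nt_n)^{-1/2}=t_n^\beta$.

Let $x:\mathbb R\to\mathbb R$ be continuous, with $x(u)/|u|\to\infty$ as $|u|\to\infty$. Let $\mathcal I_J(x)$ be the left derivative of its greatest convex minorant on an interval $J$. The full and null slope functions of [BW01] are
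$$\theta_x=\mathcal I_{\mathbb R}(x),\qquad
\theta_x^0=\begin{cases}\mathcal I_{(-\infty,0]}(x)\wedge0&\text{on }(-\infty,0),\\ \mathcal I_{[0,\infty)}(x)\vee0&\text{on }(0,\infty).\end{cases}$$
With $W$ a standard two-sided Brownian motion, the limit variable of [Dos25] is
$$\mathbb D_\beta=\int_{\mathbb R}\{\theta_M(u)^2-\theta_M^0(u)^2\}\,du,\qquad M(u)=W(u)+|u|^{\beta+1}.$$

### 2.2 Method setup

For a nuisance pair $\eta=(\mu,g)$, let
$$\xi_\eta(O)=\frac{Y-\mu(A,L)}{g(A,L)}+\int\mu(A,l)\,dQ_0(l).$$
Given $A=a$, the covariate $L$ has $Q_0$-density $g_0(a,\cdot)$. Hence the bias of $\xi_\eta$ is
$$b_\eta(a):=\mathbb E(\xi_\eta\mid A=a)-\theta_0(a)=\int\frac{(\mu_0-\mu)(g_0-g)}{g}(a,l)\,dQ_0(l).\tag{1}$$

Let $\hat\eta=(\hat\mu,\hat g)$ be an estimator, which may use the whole sample. The pseudo-outcome $\hat\xi_i$ is $\xi_{\hat\eta}(O_i)$ with $Q_0$ replaced by $\mathbb Q_n$. Let $\hat\xi_{(i)}$ be the pseudo-outcome belonging to the order statistic $A_{(i)}$. Let $k_0=\#\{i:A_i\le a_0\}$, which is positive with probability tending to one. The statistic is
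$$S_n=\min_{\substack{\theta_1\le\dots\le\theta_n\\ \theta_{k_0}=t_0}}\sum_{i=1}^n(\hat\xi_{(i)}-\theta_i)^2-\min_{\theta_1\le\dots\le\theta_n}\sum_{i=1}^n(\hat\xi_{(i)}-\theta_i)^2 .$$

## 3 Causal isotonic regression

### 3.1 Modeling assumptions

Fix $a_0$ in the interior of $\mathcal A$. The following assumptions, and their labels, are those of [Dos25].

**Assumption N1.** With probability tending to one, $\hat\eta\in\mathcal F=\mathcal F_\mu\times\mathcal F_g$. On these classes $|\mu|\le K_0$ and $0<K_1\le g\le K_2$. For some $V\in[0,2)$, all small $\epsilon$, and uniformly over probability measures $Q$, the covering numbers satisfy
$$\log N(\epsilon,\mathcal F_\mu,L_2(Q))\lesssim\epsilon^{-V/2},\qquad \log N(\epsilon,\mathcal F_g,L_2(Q))\lesssim\epsilon^{-V}.$$

**Assumption N2.** For some $\eta_\infty=(\mu_\infty,g_\infty)\in\mathcal F$, we have $P_0(\hat\mu-\mu_\infty)^2+P_0(\hat g-g_\infty)^2\to_p0$. At $P_0$-almost every point, $\mu_\infty=\mu_0$ or $g_\infty=g_0$.

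**Assumption N3.** For each fixed $K>0$,
$$\sup_{|a-a_0|\le Kt_n}\|\hat\mu-\mu_0\|_a\cdot\sup_{|a-a_0|\le Kt_n}\|\hat g-g_0\|_a=o_p(t_n^\beta).$$

**Assumption CM1.** The set $\mathcal A$ and the function $\sigma_0^2(a)=\operatorname{Var}(Y\mid A=a)$ are bounded.

**Assumption CM2.** The functions $F_0$ and $\sigma_0^2$ are continuously differentiable. The functions $\mu_0,\mu_\infty,g_0,g_\infty$ are uniformly continuous in $a$ near $a_0$, uniformly in $l$.

**Assumption M1.** For some $\beta>0$, as $h\to0$,
$$\theta_0(a_0+h)-\theta_0(a_0)=\rho\operatorname{sign}(h)|h|^\beta+o(|h|^\beta).$$

**Assumption M2.** The density $f_0$ is bounded away from zero and infinity on $\mathcal A$.

Write $\xi_\infty=\xi_{\eta_\infty}$ and $\kappa(a)=\mathbb E[\{\xi_\infty-\theta_0(a_0)\}^2\mid A=a]$. The constant $\kappa_0(a_0)$ of [Dos25] is $\kappa_0:=\kappa(a_0)$. We make explicit three conventions that give the parameters their meaning:

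- $\rho>0$, so that $\beta$ is determined.
- $g_0>0$, so that $\theta_0$ is identified.
- $\kappa$ is a version continuous at $a_0$, so that its value at that single point is determined.

The added conditions follow. Put
$$\bar b_n(h)=h^{-(\beta+1)}\int_{|a-a_0|\le h}|b_{\hat\eta}(a)|\,dF_0(a).$$

**Assumption R.**

- **R1 (bias).** For every $\epsilon>0$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{Kt_n\le h\le1/K}\bar b_n(h)>\epsilon\Big)=0.$$
- **R2 (local convergence).** For every $K>0$, $\ t_n^{-1}P_0[(\xi_{\hat\eta}-\xi_\infty)^2\,1\{|U|\le K\}]\to_p0$.
- **R3 (Lindeberg).** For all $K,\epsilon>0$, $\ t_n^{-1}P_0[Y^2\,1\{|Y|>\epsilon t_n^{-\beta},\,|U|\le K\}]\to0$.

**Remark 3.1.** Assumption R follows from familiar conditions.

Assumption N3 controls the bias for $h\le Kt_n$, and N2 controls it for $h\ge1/K$. Condition R1 concerns only the gap between them. It holds if $b_{\hat\eta}=O_p(t_n^\beta)$ uniformly on a fixed neighborhood of $a_0$, because the supremum in R1 is then at most $K^{-\beta}O_p(1)$. By (1), the fixed-neighborhood form of N3 suggested in [Dos25, Remark 3.1] is more than enough.

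Condition R3 holds if $Y^2$ is uniformly integrable under the conditional laws given $A=a$, for $a$ near $a_0$. In that case R2 holds if $\|\hat\mu-\mu_\infty\|_a+\|\hat g-g_\infty\|_a\to_p0$ uniformly on $|a-a_0|\le Kt_n$, at any rate. Indeed, CM2 gives $g_0(a,\cdot)\le g_0(a_0,\cdot)+1$ near $a_0$. So the bounded nuisance errors also vanish in measure under these conditional laws, uniformly in $a$, and (5) below applies.

For several remainder terms, [Dos25] refers to the proof of [WGC20, Theorem 2]. That theorem imposes nuisance convergence on a fixed neighborhood through its condition (A4), which N2 and N3 do not imply.

### 3.2 The statistic as an integral

For a nonincreasing function $\Delta:\mathbb R\to\mathbb R$, define
$$\Psi(\Delta)=2\int_0^\infty\Delta(\lambda)^+\,d\lambda+2\int_{-\infty}^0\Delta(\lambda)^-\,d\lambda .$$
A change of variables gives
$$\Psi\big(p\,\Delta(q\,\cdot)\big)=(p/q)\,\Psi(\Delta),\qquad p,q>0.\tag{2}$$
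For $0\le k\le n$, let
$$C_k(\lambda)=\sum_{i\le k}(\hat\xi_{(i)}-t_0-\lambda),\qquad
\Delta_n(\lambda)=\min_{k\ge k_0}C_k(\lambda)-\min_{k<k_0}C_k(\lambda).$$

**Lemma 3.1.** *For any data with $k_0\ge1$, the function $\Delta_n$ is nonincreasing and $S_n=\Psi(\Delta_n)$.*

*Proof.* Subtract $C_{k_0}(\lambda)$ inside both minima. The first becomes a minimum of nonincreasing functions, and the second a minimum of increasing functions. So $\Delta_n$ is nonincreasing.

By translation, take $t_0=0$. Write $y_i=\hat\xi_{(i)}$ and let $z>\max_i|y_i|$. By truncation, both minimizations in $S_n$ may be restricted to $[-z,z]^n$. For a nondecreasing $\theta$ in this cube, put $k(\lambda)=\#\{i:\theta_i\le\lambda\}$. Then
$$\sum_i(y_i-\theta_i)^2-\sum_i(y_i-z)^2=2\sum_i\int_{\theta_i}^z(y_i-\lambda)\,d\lambda=2\int_{-z}^zC_{k(\lambda)}(\lambda)\,d\lambda .$$
Up to its values at jumps, every nondecreasing map $k:(-z,z)\to\{0,\dots,n\}$ arises in this way. The constraint $\theta_{k_0}=0$ says that $k(\lambda)<k_0$ for $\lambda<0$ and $k(\lambda)\ge k_0$ for $\lambda>0$.

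In both problems we may minimize the integrand separately for each $\lambda$, because the resulting map is automatically nondecreasing. Indeed, suppose $k$ and $k'$ are minimizers over the same index set at levels $\lambda<\lambda'$. Adding their optimality inequalities gives $(k'-k)(\lambda'-\lambda)\ge0$. In the constrained problem, the change of index set at $0$ is also upward. Therefore
$$S_n=2\int_0^z\Big(\min_{k\ge k_0}C_k-\min_kC_k\Big)d\lambda+2\int_{-z}^0\Big(\min_{k<k_0}C_k-\min_kC_k\Big)d\lambda .$$
The two integrands are $\Delta_n^+$ and $\Delta_n^-$. Let $z\to\infty$. ∎

The same formula holds in continuous time. For $x$ as in Section 2.1.1, define
$$\Delta_x(\lambda)=\min_{u\ge0}\{x(u)-\lambda u\}-\min_{u\le0}\{x(u)-\lambda u\}.$$

**Lemma 3.2.** *The function $\Delta_x$ is continuous and nonincreasing, and tends to $\mp\infty$ as $\lambda\to\pm\infty$. Moreover*
$$\int_{\mathbb R}\{\theta_x(u)^2-\theta_x^0(u)^2\}\,du=\Psi(\Delta_x)<\infty .$$
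*In particular, $\mathbb D_\beta=\Psi(\Delta_M)$ almost surely.*

The proof is in Appendix A.

### 3.3 Cusum limit distribution

Let $\iota_u(v)=1\{v\le u\}-1\{v\le0\}$. The rescaled cusum process, counting process and drift are
$$X_n(u)=t_n^\beta\sum_i(\hat\xi_i-t_0)\,\iota_u(U_i),\qquad N_n(u)=t_n^{2\beta}\sum_i\iota_u(U_i),$$
$$D_n(u)=t_n^{-(\beta+1)}\int_{a_0}^{a_0+ut_n}(\theta_0-t_0)\,dF_0 .$$
Put $w(u)=(1+|u|)^{\beta+1}$. Let $\ell_w^\infty$ be the space of functions on $\mathbb R$ with finite norm $\sup_u|x(u)|/w(u)$.

**Proposition 3.1.** *Under the assumptions of Section 3.1 and $H_0$,*
$$X_n-D_n\to_d\sqrt{\kappa_0f}\,W\quad\text{and}\quad N_n\to_p(u\mapsto fu)\qquad\text{in }\ell_w^\infty .$$

The proof is in Appendix B.1. Because the norm controls the whole line, no separate probabilistic localization argument is needed.

### 3.4 Likelihood ratio asymptotics

**Theorem 3.1** ([Dos25, Theorem 3.5], corrected). *Let Assumptions N1–N3, CM1, CM2, M1, M2 and R hold, with the conventions of Section 3.1. If $\theta_0(a_0)=t_0$, then*
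$$S_n\to_d\kappa_0(a_0)\,\mathbb D_{\beta_0}.$$

The proof is in Appendix B.2. The argument needs only the entropy bound $\epsilon^{-V}$ for $\mathcal F_\mu$. The stronger bound $\epsilon^{-V/2}$ in N1 serves a U-process inequality in [WGC20, Dos25], which we do not use.

## 4 Counterexamples

Each example satisfies N1–N3, CM1, CM2, M1, M2, the three conventions, and two of the three parts of Assumption R. In each, the conclusion of Theorem 3.1 fails.

Let $A$ be uniform on $[-\frac12,\frac12]$, let $L$ be uniform on $\{-1,1\}$, and let $\varepsilon\sim N(0,1)$, all independent. Unless stated otherwise, $Y=A+\varepsilon$. Take $a_0=t_0=0$, $\mu_\infty=\mu_0=a$ and $g_\infty=g_0=1$. Then $\beta=1$, $t_n=n^{-1/3}$ and $\kappa_0=1$. With $J$ ranging over intervals, the classes
$$\mathcal F_\mu=\{a-3l\,1_J(a)\},\qquad\mathcal F_g=\{1+\tfrac l2\,1_J(a)\}$$
are VC-subgraph and satisfy N1. Put $h_n=n^{-1/4}$, so that $t_n\ll h_n\to0$.

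The variable $\Delta_M(0)$ is a difference of two independent nondegenerate variables. By Lemma 3.2, $\mathbb D_1$ is therefore not almost surely zero, and its distinct positive multiples have distinct laws.

**Example 4.1 (without R1).** Let $\hat\mu$ and $\hat g$ both correspond to $J_n=(h_n,2h_n]$. For large $n$ they are exact on $|a|\le Kt_n$, so N3 and R2 hold. By (1), $b_{\hat\eta}=-2\cdot1_{J_n}$. Since $n^{-1}\sum_iL_i=O_p(n^{-1/2})$, Lemma C.1 gives, uniformly in $a\in\mathcal A$,
$$\frac1n\sum_i(\hat\xi_i+h_n)\,\iota_a(A_i)=\frac{a^2}2+h_na-2\int_0^a1_{J_n}(s)\,ds+O_p(n^{-1/2}).$$
The left side is $n^{-1}\{C_k(-h_n)-C_{k_0}(-h_n)\}$, where $k=\#\{i:A_i\le a\}$. The right side equals $-2h_n+O_p(n^{-1/2})$ at $a=2h_n$, and is at least $-O_p(n^{-1/2})$ on $a\le0$. So $\Delta_n(-h_n)\le-nh_n$ with probability tending to one. On that event Lemma 3.1 gives
$$S_n\ge2nh_n^2=2\sqrt n .$$

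**Example 4.2 (without R2).** Let $\hat\mu=\mu_0$, and let $\hat g$ correspond to $J=[-h_n,h_n]$. Then N3 holds and $b_{\hat\eta}=0$. Condition R2 holds with $(\mu_0,1+l/2)$ in place of $\eta_\infty$. Appendix B uses N2 only to bound the bias and the conditional mean of $Y$, and both bounds are immediate here. The proof therefore applies with this replacement, and gives
$$S_n\to_d\mathbb E[(1+L/2)^{-2}]\,\mathbb D_1=\tfrac{20}9\,\mathbb D_1,$$
although $\kappa_0=1$.

**Example 4.3 (without R3).** Let $\hat\eta=(\mu_0,g_0)$ and $Y=A+\varepsilon+\varepsilon'$. Given $(A,L,\varepsilon)$, let $\varepsilon'$ equal $\pm A^{-2}$ with probability $A^4/2$ each, and $0$ otherwise. Then $\sigma_0^2\equiv2$, $\kappa_0=2$ and $\hat\xi_i=Y_i$.

Since $nh_n^5\to0$, with probability tending to one $\varepsilon_i'=0$ whenever $|A_i|\le h_n$. By Lemma C.1, the contribution of the remaining $\varepsilon_i'$ to $X_n$ has expected $\ell_w^\infty$-norm at most a constant times
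$$\Big(\int_{|v|>h_n/t_n}w(v)^{-2}\,dv\Big)^{1/2}\to0 .$$
So $X_n-D_n$ has the same limit as in the model without $\varepsilon'$. Appendix B.2 then gives $S_n\to_d\mathbb D_1$, rather than $2\mathbb D_1$.

# Appendices

## A Monotone regression

*Proof of Lemma 3.2.* The two minima defining $\Delta_x$ are finite concave functions of $\lambda$. The first is nonincreasing and the second nondecreasing, so $\Delta_x$ is continuous and nonincreasing. For $\lambda\ge0$,
$$\Delta_x(\lambda)\le x(1)-\lambda-\min x,$$
which tends to $-\infty$. The limit as $\lambda\to-\infty$ is symmetric.

Let $m(\lambda)$ and $m_0(\lambda)$ be the minima of $x(u)-\lambda u$ over $\mathbb R$ and over $[0,\infty)$. Let $\tau(\lambda)\le\tau_0(\lambda)$ be the corresponding largest minimizers. The concave functions $m$ and $m_0$ have derivatives $-\tau$ and $-\tau_0$ almost everywhere. Hence $\Delta_x^+=m_0-m$ is locally Lipschitz, with derivative $\tau-\tau_0$ almost everywhere.

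The supporting line of slope $\lambda$ last touches the convex minorant at the largest minimizer. Thus, for $\lambda>0$,
$$\{\theta_x>\lambda\}=(\tau(\lambda),\infty),\qquad\{\theta_x^0>\lambda\}=(\tau_0(\lambda),\infty).$$
Now use $(s^+)^2=\int_0^\infty2\lambda\,1\{s>\lambda\}\,d\lambda$, Tonelli's theorem, and integration by parts:
$$\int\big[(\theta_x^+)^2-((\theta_x^0)^+)^2\big]\,du=\int_0^\infty2\lambda\,(\tau_0-\tau)\,d\lambda=2\int_0^\infty\Delta_x^+\,d\lambda .$$
The boundary term vanishes and the integral is finite, because $\Delta_x^+=0$ for large $\lambda$.

Apply this identity to $x(-\,\cdot)$. Its slope functions are $-\theta_x(-\,\cdot)$ and $-\theta_x^0(-\,\cdot)$ almost everywhere, and its $\Delta$-function is $-\Delta_x(-\,\cdot)$. So the negative parts contribute $2\int_{-\infty}^0\Delta_x^-\,d\lambda$. Adding the two contributions proves the formula. It applies to $M$ because $W(u)/|u|\to0$ almost surely as $|u|\to\infty$. ∎

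## B Causal statistic: remainder term analysis and proofs

### B.1 Proof of Proposition 3.1

Changing $\hat\eta$ on an event of vanishing probability, we may assume that $\hat\eta\in\mathcal F$ always. Set
$$\phi_u=\iota_u/w(u),\qquad q_{n,u,\eta}=t_n^{-1/2}(\xi_\eta-t_0)\,\phi_u(U).$$
Since $\iota_u(v)\ne0$ forces $|v|\le|u|$,
$$|\phi_u|\le1/w\quad\text{for all }u,\qquad 1/w\in L_1(\mathbb R)\cap L_2(\mathbb R).\tag{3}$$
The definitions and (1) give the exact decomposition
$$\frac{X_n(u)-D_n(u)}{w(u)}=\mathbb G_nq_{n,u,\hat\eta}+R_V(u)+R_S(u),\tag{4}$$
where
$$R_V(u)=t_n^\beta\sum_i\phi_u(U_i)\,(\mathbb Q_n-Q_0)\hat\mu(A_i,\cdot),\qquad R_S(u)=t_n^{-(\beta+1)}P_0[b_{\hat\eta}(A)\phi_u(U)].$$

**Two elementary bounds.** Let $H=1+|Y|$. By N1, for $\eta,\eta'\in\mathcal F$ we have $|\xi_\eta-t_0|\lesssim H$ and
$$|\xi_\eta-\xi_{\eta'}|\lesssim H|g-g'|+|\mu-\mu'|+\int|\mu-\mu'|(A,l)\,dQ_0(l).\tag{5}$$

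By N2, (1) and $g_0>0$, we have $b_{\eta_\infty}=0$ almost everywhere. Together with CM1 this gives
$$\theta_0(A)=\mathbb E(\xi_\infty\mid A)=\mathbb E(Y\mid A)\,\mathbb E(1/g_\infty\mid A)+O(1).$$
The monotone function $\theta_0$ is bounded on the compact set $\mathcal A$, and $1/g_\infty\ge1/K_2$. So $\mathbb E(Y\mid A)$ is bounded, and hence so is $\mathbb E(H^2\mid A)$. By M2, for every measurable $\psi\ge0$,
$$t_n^{-1}P_0[H^2\psi(U)]\lesssim\int\psi(v)\,dv.\tag{6}$$

**The term $R_V$.** For each fixed $a$, the class $\{\mu(a,\cdot):\mu\in\mathcal F_\mu\}$ inherits the entropy bound in N1: take $Q$ concentrated on $\{A=a\}$. Condition on $O_i$ and apply Lemma C.1 to the other $n-1$ covariates. The $i$th covariate contributes at most $2K_0/n$, so
$$\mathbb E\Big[\sup_{\mu\in\mathcal F_\mu}|(\mathbb Q_n-Q_0)\mu(A_i,\cdot)|\ \Big|\ O_i\Big]\lesssim n^{-1/2}.$$
By (3) and (6),
$$\mathbb E\sup_u|R_V(u)|\lesssim t_n^\beta n^{1/2}\,P_0[1/w(U)]\lesssim t_n^{1/2}\to0 .$$

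**The term $R_S$.** We have $|R_S(u)|\le\bar b_n((1+|u|)t_n)$, so it suffices to show that $\sup_{h\ge t_n}\bar b_n(h)\to_p0$. Fix $K>1$.

On $t_n\le h\le Kt_n$, the supremum is $o_p(1)$ by (1), the Cauchy–Schwarz inequality and N3.

On $h\ge1/K$, it is at most $K^{\beta+1}P_0|b_{\hat\eta}|$. By $b_{\eta_\infty}=0$ and (5),
$$P_0|b_{\hat\eta}|\le P_0|\xi_{\hat\eta}-\xi_\infty|\lesssim P_0[H|\hat g-g_\infty|]+P_0[(1+1/g_0)|\hat\mu-\mu_\infty|].$$
The weights $H$ and $1/g_0$ are $P_0$-integrable, and the nuisance differences are bounded. Truncating the weights and using N2 shows that the right side is $o_p(1)$.

Letting $K\to\infty$, condition R1 covers the remaining range.

**The empirical process term.** We apply Lemma C.2 once, on the whole line. By (3), the functions $q_{n,u,\eta}$ have envelope $H_n=Ct_n^{-1/2}H/w(U)$ for a constant $C$.

*Envelope.* By (6), $P_0H_n^2=O(1)$, and the region $|U|>K$ contributes at most a constant times $\int_{|v|>K}w^{-2}$. Also, $H_n>\epsilon\sqrt n$ forces $H>\epsilon t_n^{-\beta}/C$. Using R3 on $|U|\le K$ and then letting $K\to\infty$ gives $P_0[H_n^21\{H_n>\epsilon\sqrt n\}]\to0$.

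*Entropy.* By (5),
$$|q_{n,u,\eta}-q_{n,u',\eta'}|\lesssim H_n\Big\{|g-g'|+|\mu-\mu'|+\int|\mu-\mu'|(A,l)\,dQ_0(l)+|w\phi_u-w\phi_{u'}|(U)\Big\}.$$
Given a finitely supported $Q$, let $Q'$ be the probability measure proportional to $H_n^2Q$, and let $Q_A'$ be its $A$-marginal. Cover $\mathcal F_g$ and $\{(w\phi_u)(U)\}$ in $L_2(Q')$. Cover $\mathcal F_\mu$ in $L_2(\frac12Q'+\frac12Q_A'\times Q_0)$.

The functions $w\phi_u$ are bounded by one, and each is a scalar multiple of $w$ times the indicator of an interval. They therefore form a VC-subgraph class. Uniformly in $n$ and $Q$, we obtain
$$\log N\big(\epsilon\|H_n\|_{Q,2},\{q_{n,u,\eta}\},L_2(Q)\big)\lesssim\epsilon^{-V}+\log(1/\epsilon),\qquad0<\epsilon<1 .$$
The square root of this bound is integrable, since $V<2$.

*Increments.* Define
$$d_n(\eta)^2=t_n^{-1}P_0[(\xi_\eta-\xi_\infty)^2/w(U)^2].$$
Using R2 on $|U|\le K$ and (6) on $|U|>K$ gives $d_n(\hat\eta)\to_p0$. Choose $\epsilon_n\downarrow0$ with $\mathbb P(d_n(\hat\eta)<\epsilon_n)\to1$. Let $\eta^{[n]}=\eta$ if $d_n(\eta)<\epsilon_n$, and $\eta^{[n]}=\eta_\infty$ otherwise. Then
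$$\|q_{n,u,\eta^{[n]}}-q_{n,u,\eta_\infty}\|_{P_0,2}\le\epsilon_n,\qquad
\|q_{n,u,\eta_\infty}-q_{n,u',\eta_\infty}\|_{P_0,2}\lesssim\|\phi_u-\phi_{u'}\|_{L_2(\mathbb R)}.\tag{7}$$

Index the functions $q_{n,u,\eta^{[n]}}$ by $T=\mathbb R\times\mathcal F$. Give $T$ the semimetric $\|\phi_u-\phi_{u'}\|_{L_2(\mathbb R)}$, which ignores $\eta$. It is totally bounded, because $u\mapsto\phi_u$ is continuous into $L_2(\mathbb R)$ and tends to zero as $|u|\to\infty$. The increment condition of Lemma C.2 follows from (7).

*Covariances.* The means are $O(t_n^{1/2})$ by (3) and (6). By (7), the covariance at $(u,\eta)$ and $(u',\eta')$ is
$$\int\phi_u(v)\phi_{u'}(v)\,(\kappa f_0)(a_0+t_nv)\,dv+o(1)\longrightarrow\kappa_0f\,\frac{\operatorname{Cov}(W(u),W(u'))}{w(u)w(u')}.$$

Lemma C.2 now gives
$$\mathbb G_nq_{n,u,\eta^{[n]}}\to_d\sqrt{\kappa_0f}\,W(u)/w(u)\qquad\text{in }\ell^\infty(T).$$
The limit does not depend on $\eta$, so by continuous mapping
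$$\sup_{u,\eta}|\mathbb G_n(q_{n,u,\eta^{[n]}}-q_{n,u,\eta_\infty})|\to_p0 .$$
Since $\hat\eta^{[n]}=\hat\eta$ with probability tending to one, $\mathbb G_nq_{n,\cdot,\hat\eta}$ has the same limit in $\ell^\infty(\mathbb R)$. With (4), this proves the first claim.

**The counting process.** By Lemma C.1, (3) and (6),
$$\sup_u\frac{|N_n(u)-\mathbb EN_n(u)|}{w(u)}=t_n^\beta\sup_u\big|\mathbb G_n[t_n^{-1/2}\phi_u(U)]\big|=O_p(t_n^\beta).$$
The mean $\mathbb EN_n(u)=\int_0^uf_0(a_0+t_nv)\,dv$ converges to $fu$ locally uniformly, and its absolute value is at most a constant times $|u|$. Since $|u|=o(w(u))$, it converges in $\ell_w^\infty$. ∎

### B.2 Proof of Theorem 3.1

**Rescaling.** Choose $h_0$ with $\mathcal A\subset(a_0-h_0,a_0+h_0)$, and let $I_n=[-h_0/t_n,h_0/t_n]$. Put $c=\rho f/(\beta+1)>0$. By M1 and continuity of $f_0$,
$$\int_{a_0}^{a_0+h}(\theta_0-t_0)\,dF_0\sim c|h|^{\beta+1}\qquad\text{as }h\to0 .$$
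By monotonicity of $\theta_0$, this integral is nondecreasing in $|h|$ on each side of zero. Hence, for some $c'>0$,
$$D_n(u)\to c|u|^{\beta+1}\ \text{ locally uniformly},\qquad D_n(u)\ge c'|u|^{\beta+1}\ \text{ on }I_n.\tag{8}$$

Let $v_n=(A_{(k_0)}-a_0)/t_n$. Since $nt_n\to\infty$ and $f>0$, we have $v_n\to_p0$. If exactly $k$ of the $U_i$ are at most $u$, then
$$X_n(u)-\lambda N_n(u)=t_n^\beta\{C_k(t_n^\beta\lambda)-C_{k_0}(t_n^\beta\lambda)\}.$$
Almost surely every $k\in\{0,\dots,n\}$ occurs for some $u\in I_n$, and $k\ge k_0$ exactly when $u\ge v_n$. By Lemma 3.1 and (2), $S_n=\Psi(\tilde\Delta_n)$ for the nonincreasing function
$$\tilde\Delta_n(\lambda):=t_n^\beta\Delta_n(t_n^\beta\lambda)=\inf_{u\in I_n,\,u\ge v_n}(X_n-\lambda N_n)(u)-\inf_{u\in I_n,\,u<v_n}(X_n-\lambda N_n)(u).\tag{9}$$

**Passage to the limit.** By Proposition 3.1, Slutsky's lemma and Lemma C.3, it suffices to treat a deterministic sequence, or subsequence, of possible values
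$$(X_n-D_n,\ N_n,\ v_n)\to(e,\ u\mapsto fu,\ 0)\qquad\text{in }\ell_w^\infty\times\ell_w^\infty\times\mathbb R,$$
where $e$ is continuous and $e=o(w)$ at infinity. Put $x(u)=e(u)+c|u|^{\beta+1}$ and fix $\lambda$.

By (8), $X_n-\lambda N_n$ converges locally uniformly to the continuous function $x(u)-\lambda fu$. Also, uniformly on $I_n$,
$$X_n(u)-\lambda N_n(u)\ge c'|u|^{\beta+1}+e(u)-\lambda fu-o(1)\,w(u).$$
For large $n$, the right side exceeds $c'|u|^{\beta+1}/2$ outside a fixed compact set. So both infima in (9) may be restricted to a fixed compact interval. As $v_n\to0$, it follows that
$$\tilde\Delta_n(\lambda)\to\Delta_x(f\lambda)\qquad\text{for every }\lambda .$$

By Lemma 3.2, there is a $z>0$ with $\Delta_x(-fz)>0>\Delta_x(fz)$. For large $n$, also $\tilde\Delta_n(-z)>0>\tilde\Delta_n(z)$. By monotonicity, the integrands in $\Psi(\tilde\Delta_n)$ then vanish outside $[-z,z]$ and are uniformly bounded inside it. Bounded convergence and (2) give $\Psi(\tilde\Delta_n)\to\Psi(\Delta_x)/f$. We have shown that
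$$S_n\to_d\Psi(\Delta_X)/f,\qquad X(u)=\sqrt{\kappa_0f}\,W(u)+c|u|^{\beta+1}.$$

**The constant.** If $\kappa_0=0$, then $\Delta_X(0)=0$ and the limit is zero, as claimed. Otherwise choose $\gamma_1,\gamma_2>0$ with $\gamma_1^2\gamma_2=\kappa_0f$ and $\gamma_1\gamma_2^{\beta+1}=c$. Brownian scaling gives $X=_d\gamma_1M(\gamma_2\,\cdot)$, and so $\Delta_X=_d\gamma_1\Delta_M(\cdot/(\gamma_1\gamma_2))$. By (2) and Lemma 3.2,
$$\Psi(\Delta_X)/f=_d\gamma_1^2\gamma_2\,\Psi(\Delta_M)/f=\kappa_0\,\mathbb D_\beta .\qquad∎$$

## C Empirical process and entropy results

For a class $\mathcal G$ with envelope $G$, let
$$J(\delta,\mathcal G)=\sup_Q\int_0^\delta\sqrt{1+\log N(\epsilon\|G\|_{Q,2},\mathcal G,L_2(Q))}\,d\epsilon,$$
where $Q$ ranges over finitely supported probability measures. For a VC-subgraph class these covering numbers are bounded by a polynomial in $1/\epsilon$, uniformly in $Q$. Multiplication by a fixed function preserves the VC-subgraph property [vdVW96, Theorem 2.6.7 and Lemma 2.6.18].

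**Lemma C.1** (maximal inequality; [vdVW96, Theorem 2.14.1]). *For a universal constant $C$,*
$$\mathbb E\sup_{q\in\mathcal G}|\mathbb G_nq|\le C\,J(1,\mathcal G)\,\|G\|_{P_0,2}.$$

**Lemma C.2** (central limit theorem for changing classes; [vdVW96, Theorem 2.11.22]). *Let $(T,d)$ be a totally bounded semimetric space, and let $\mathcal G_n=\{q_{n,s}:s\in T\}$ have envelope $H_n$. Suppose that $P_0H_n^2=O(1)$ and that, for all $\epsilon>0$ and all $\delta_n\downarrow0$,*
$$P_0[H_n^21\{H_n>\epsilon\sqrt n\}]\to0,\qquad J(\delta_n,\mathcal G_n)\to0,\qquad\sup_{d(s,s')<\delta_n}P_0(q_{n,s}-q_{n,s'})^2\to0 .$$
*If the covariances of the $q_{n,s}$ converge pointwise on $T\times T$, then $\mathbb G_nq_{n,\cdot}$ converges in distribution in $\ell^\infty(T)$ to a tight centered Gaussian process with the limiting covariance.*

**Lemma C.3** (extended continuous mapping; [vdV98, Theorem 18.11]). *Let $Z_n\to_dZ$ in a metric space, with $Z_n$ taking values in a set $E_n$ and $Z$ in a set $E$. Let $\Gamma_n:E_n\to\mathbb R$ and $\Gamma:E\to\mathbb R$, with $\Gamma(Z)$ measurable. Suppose that, along any subsequence, $z_n\in E_n$ and $z_n\to z\in E$ imply $\Gamma_n(z_n)\to\Gamma(z)$. Then $\Gamma_n(Z_n)\to_d\Gamma(Z)$.*
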